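# The Finest Modularization of Deep Causal Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep causal generative model (DCM) has one network per variable and can sample from interventional distributions of high-dimensional data. Rahman and Kocaoglu (2024) showed that a DCM can be trained in modules without losing any identifiable interventional distribution. Their modules are unions of c-components, follow a prescribed training order, and assume that each confounder has two children. We determine how small the modules can be. For every causal graph we compute in polynomial time a partition into *blocks*, which refines the c-components. The blocks can be trained independently, in any order and under arbitrary confounding, and the assembled model entails every identifiable interventional distribution. No block can be split further. For any partition that splits one, there is a strictly positive causal model on which every generator with independent modules errs by more than $1/10$ in total variation, whatever its wiring. We also determine the finest partition when interventional datasets are available.

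## 1 Introduction

Identification algorithms express a causal effect through probabilities that are hard to estimate for images or text. A DCM avoids these probabilities. It arranges generative networks along the causal graph, fits them to data, and simulates an intervention by overwriting a network's output. Its main cost is joint training, since networks that share noise must be fitted together and cannot be replaced by pre-trained ones.

Consider a patient who receives scans $L_1,\dots,L_m$ and treatments $A_t$, with $L_t\to A_t\to L_{t+1}$ and $L_t\to L_{t+1}$. Suppose that consecutive scans have unrecorded common causes. All scans then lie in one c-component, so the Modular-DCM algorithm of Rahman and Kocaoglu (2024) trains $m$ image generators jointly. Yet the g-formula (Robins, 1986) gives the treatment effects from $m$ separate conditional distributions. In the front-door graph, by contrast, treatment and outcome do need common noise. We ask where the boundary lies in an arbitrary graph. Our contributions are the following.

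- We give a training algorithm whose modules are never larger than c-components and can be much smaller. It needs neither a training order nor the semi-Markovian assumption. We also bound the observational error when training is inexact (Theorem 4.3).
- We prove that these modules form the unique finest partition for every graph, among all feed-forward models whose modules have independent noise (Theorem 4.5). This settles which variables can be served by stand-alone pre-trained generators.
- We extend the algorithm and its optimality to any family of experiments (Appendix B).

## 2 Related Works

Kocaoglu et al. (2018) and Xia et al. (2021) train all networks of a causal model together. The closest work is Rahman and Kocaoglu (2024). Their main theorem states that, for a semi-Markovian model with positive data distribution, training groups of c-components ("h-nodes") in a certain order recovers the observational and all identifiable interventional distributions. They argue that a c-component should be trained as a whole. FeDCM (Rahman and Kocaoglu, 2025) applies modularization to federated learning. ID-GEN (Rahman, Jordan and Kocaoglu, 2024) builds a sampler from conditional generators for one query at a time, whereas we seek one model for all queries. Our helper generators adapt its way of sampling c-factors.

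The factorization over c-components is due to Tian and Pearl (2002). Zaffalon et al. (2024) use it to fit discrete models component by component. Redrawing a confounder from its posterior is the idea behind the edge-splitting rule of Evans (2016), extended by Ansanelli et al. (2025). Those rules concern observational equivalence. Fixing and recursive heads come from Richardson et al. (2023). Reachable closures, and the addition of edges from them, come from Shpitser et al. (2018). Parity models are a standard source of counterexamples in identification (Shpitser and Pearl, 2006). To our knowledge, the block partition, the guarantee for modules smaller than c-components, and the lower bounds are new.

## 3 Background

**Definition 3.1 (SCM and DCM).** Let $V$ have $n$ vertices, and let each variable $X_v$ take values in a standard Borel space. A structural causal model (SCM) has independent noise variables. It computes the $X_v$ in some order, each as a measurable function of the earlier variables and noises that $v$ *reads*. It is *compatible* with an acyclic directed mixed graph $G$ if each $v$ reads no observed variables other than its parents, and any two readers of a noise are joined by a bidirected edge. It is *semi-Markovian* if no noise has more than two readers. A *DCM for $G$* is a compatible SCM whose mechanisms are networks, with a noise vector available to each bidirected clique, single vertices included.

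We write $P$ for laws of the true SCM and $Q$ for those of a learned model. A set $K$ is *connected* if the bidirected edges of $G[K]$ connect it, and the maximal connected sets are the *c-components*. Let $N(K)$ be the set of vertices outside $K$ with a bidirected edge to $K$, and let $K^+=K\cup pa(K)$. A *sink* of $S$ is a vertex of $S$ with no child in $S$.

**Definition 3.2 (Identifiable sets).** A vertex $r\in S$ is *fixable* in $S$ if, in $G[S]$, no proper descendant of $r$ lies in the c-component of $r$. A set is *reachable* if it arises from $V$ by deleting fixable vertices one at a time. A set $T$ is *identifiable* if all c-components of $G[T]$ are reachable.

For disjoint $J,Y\subseteq V$, the interventional distribution $P(X_Y\mid do(x_J))$ is identifiable exactly when the ancestors of $Y$ in $G[V\setminus J]$, including $Y$, form an identifiable set (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006; in this form, Richardson et al., 2023). We use this criterion as the meaning of identifiability.

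Fix a product probability measure $\mu=\bigotimes_v\mu_v$, with full support on discrete coordinates. A law is *strictly positive* if it has the same null sets as $\mu$. Interventional distributions are compared for $\mu$-almost every $x_J$, which in the discrete case means every $x_J$.

## 4 Deep Causal Generative Models with Minimal Modules

### 4.1 Intuitive Explanation

Take the running example of Rahman and Kocaoglu (2024), relabelled:
$$s_1\to s_2\to s_3,\qquad t_1\to s_2\to t_2,\qquad s_1\leftrightarrow s_2\leftrightarrow s_3,\qquad t_1\leftrightarrow t_2 .$$
Every identifiable set containing $s_3$ also contains $s_1$ and $s_2$. So whenever the mechanism of $s_3$ matters to an identifiable query, $s_1$ and $s_2$ were produced by their own mechanisms. A fresh draw of the confounder from its posterior given $s_1,s_2,t_1$ then serves as well as the confounder itself. The network of $s_3$ can make this draw privately, at the price of two more inputs. The same argument separates $s_1$ from $s_2$.

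The pair $t_1,t_2$ is different. With the other variables set by intervention, the data determine their joint law, and neither affects the other. Their dependence can only come from shared noise.

It remains to remove the training order. The conditional law of a variable given its predecessors is governed by the networks of its own module alone. A module can therefore be trained on inputs from disposable samplers, without waiting for other modules.

### 4.2 Training Algorithm

***Finding the modules.***

**Definition 4.1 (Blocks).** A nonempty connected set $K$ is *detachable* if every identifiable set that meets $N(K)$ contains $K$. Two vertices lie in the same *block* if no detachable set contains exactly one of them.

Every c-component is detachable, so the blocks refine the c-components. Lemma C.2 shows that there are at most $n$ detachable sets, that any two are nested or disjoint, and that they can be listed in polynomial time. If a detachable set $K$ is not a c-component, let $K^\uparrow$ be the least detachable set strictly containing it, and put $R(K)=N(K)\cap K^\uparrow$.

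**Definition 4.2 (Training graph).** The graph $H$ is obtained from $G$ by deleting all bidirected edges between different blocks. Then, for each $K$ as above, we add all directed edges from $K^+$ to $R(K)$ and all bidirected edges within $R(K)$.

By Lemma C.2, every topological order of $G$ is one of $H$, and no bidirected edge of $H$ joins two blocks. Fix such an order.

***Training a block.*** For a block $B$, let $W=B\cup pa_H(B)$. For each $u\in W\setminus B$ that comes after the first vertex of $B$, a *helper* is an ordinary conditional generator of $X_u$ given the earlier variables of $W$. A *test sample* is produced by going through $W$ in order:

- variables before the first vertex of $B$ are copied from one data record;
- variables of $B$ are produced by their networks;
- the remaining variables are produced by helpers with fresh noise.

The loss $\varepsilon_B$ is the total variation (TV) distance between the law of a test sample and $P(X_W)$. This is the population objective of a discriminator that compares test samples with data.

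**Algorithm 1: Block Training$(G,\mathbf D)$**

1. Compute the blocks and $H$, and initialize a DCM for $H$.
2. For each block $B$, in any order or in parallel:
   - train or load its helpers, each separately;
   - freeze them and train the networks of $B$ to minimize $\varepsilon_B$.
3. Discard the helpers and return the DCM.

The set $W$ lies within one c-component and its parents, so it is contained in the set that Modular-DCM matches. A block $\{v\}$ needs no helper, and any pre-trained sampler of $P(X_v\mid X_{pa_H(v)})$ has zero loss.

**Assumptions.** 1. The graph $G$ is known. 2. The data distribution is strictly positive. 3. The networks can represent arbitrary mechanisms, and each training problem is solved exactly.

**Theorem 4.3.** *Consider any SCM compatible with $G$, with any number of children per confounder. Let $Q$ be the model returned by Algorithm 1.*

*(i) For arbitrary networks and helpers, $\;\mathrm{TV}(P,Q)\le 2\sum_B|B|\,\varepsilon_B$.*

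*(ii) Under Assumptions 1 and 3, every $\varepsilon_B$ is zero, so $Q$ entails the same observational distribution as the SCM.*

*(iii) Under Assumptions 1–3, $Q$ also entails the same identifiable interventional distributions.*

**Corollary 4.4.** *The same conclusions hold with the c-components in place of the blocks and $G$ in place of $H$. In particular, a DCM for $G$ itself can be trained one c-component at a time, in any order.*

### 4.3 Optimality of the Blocks

For a partition $\pi$ of $V$, a *$\pi$-modular model* is any SCM on $V$ in which no noise is read in two different parts. Its wiring need not be related to $G$.

Separate training cannot rely on more than this. Suppose each module is fitted by a loss that depends only on its own input–output law. If modules were offered common noise, each could use a disjoint set of its digits without changing its loss. Among the optimal outcomes there is therefore always a $\pi$-modular model.

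**Theorem 4.5.** *Let $\pi$ split some block of $G$.*

*(i) There is a semi-Markovian SCM compatible with $G$, with binary variables and strictly positive distribution, such that every $\pi$-modular model has TV error greater than $1/10$ on some identifiable interventional distribution. The same holds for real vector-valued variables, with the error averaged over Gaussian intervention values.*

*(ii) Fix finite alphabets of size at least two for the variables and for one confounder per bidirected edge. For Lebesgue-almost every choice of probability tables, no $\pi$-modular model entails all identifiable interventional distributions.*

Together, the theorems say that **a partition supports a correct modular model for every strictly positive SCM on $G$ if and only if each of its parts is a union of blocks.** In particular, a variable $v$ can always be served by a generator with only private noise exactly when $\{v\}$ is a block. The proofs are in Appendices C–E.

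## 5 Evaluation on Example Graphs

We report no experiments. The table gives the largest number of networks that are trained jointly.

| Graph | Modular-DCM | Algorithm 1 |
|---|---|---|
| Example of Section 4.1 | $3$ | $2$ |
| Scans and treatments of Section 1 | at least $m$ | $1$ |
| $v_1\to\dots\to v_{2m}$ with $v_i\leftrightarrow v_{i+m}$, $m\ge2$ | $2m$ | $2$ |
| Front-door graph | $2$ | $2$ |

In the first row the blocks are $\{s_1\},\{s_2\},\{s_3\},\{t_1,t_2\}$. In the second, every set $\{L_1,\dots,L_t\}$ is detachable.

In the third row the c-components are $D_i=\{v_i,v_{i+m}\}$. Each $D_i$ has a parent in $D_{i-1}$ (cyclically) that descends from $v_i$. The rule-2 test of Modular-DCM thus fails around a cycle, and all components merge into one h-node. In the last row, Theorem 4.5 shows that their partition was already optimal.

## 6 Conclusion

Every causal graph has a unique finest partition into independent modules that preserves all identifiable interventional distributions. The partition is computable in polynomial time, and its parts can be trained separately from observational data under arbitrary confounding.

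## Appendix A: Limitations and Future Work

Like the theorem it improves, Theorem 4.3 assumes a known graph, and its exact conclusions idealize training. It covers the queries $P(X_Y\mid do(x_J))$. Splitting a c-component can alter an identifiable *conditional* query whose joint version is not identifiable. Corollary 4.4 avoids this, since it returns a model compatible with $G$.

The lower bounds concern modules with independent noise. They do not exclude schemes in which one network reruns a frozen network of another module on that module's seed. Characterizing such schemes is left open.

## Appendix B: Training on Interventional Datasets

For $T\subseteq V$, let $P^T$ be the law of $X_V$ when every $v\notin T$ is set to an independent draw from $\mu_v$. Thus $P^V=P$. Let $\mathcal I$ be a family of subsets of $V$ containing $\emptyset$, and suppose we have data from $P^{V\setminus I}$ for each $I\in\mathcal I$.

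Call a set reachable if it arises from *some* $V\setminus I$ by deleting fixable vertices. With this change the criterion of Section 3 remains sound and complete (Lee et al., 2019; Kivva et al., 2022), and Definitions 4.1 and 4.2 apply verbatim. Algorithm 1 now forms test samples for each dataset, using helpers for that dataset and drawing the vertices of $I$ from $\mu$. The loss $\varepsilon_B$ is the maximum over datasets.

**Theorem B.1.** *Theorem 4.3 and Corollary 4.4 hold for every $\mathcal I$. Assumption 2 and conclusions (i) and (ii) then refer to each of the laws $P^{V\setminus I}$.*

**Theorem B.2.** *Let $\pi$ split a block of $(G,\mathcal I)$, and let $<$ be any order on $V$. There is a finite semi-Markovian SCM compatible with $G$, with strictly positive tables, such that no $\pi$-modular model evaluated in the order $<$ entails all identifiable interventional distributions.*

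## Appendix C: Essential Graphical and Probabilistic Statements

Appendices C and D treat a general $\mathcal I$. The main text is the case $\mathcal I=\{\emptyset\}$.

For a connected $R\subseteq V\setminus I$, consider the connected sets $S$ with $R\subseteq S\subseteq V\setminus I$ in which every vertex has a directed path to $R$ inside $S$. They are closed under unions, so there is a largest one, $\langle R\rangle_I$. It is computed from $V\setminus I$ by alternately keeping the ancestors of $R$ and the c-component of $R$.

**Lemma C.1.** *(a) Deleting a sink preserves reachability. The c-components of a reachable set are reachable, so reachable sets are identifiable.*

*(b) $\langle R\rangle_I$ is reachable, and it lies in every set that contains $R$ and is reachable from $V\setminus I$.*

*Proof.* (a) Sinks are fixable. So is the last vertex of any c-component in a topological order, which lets us delete all c-components but one.

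(b) Consider a deletion sequence from $V\setminus I$ that keeps $R$. The first vertex of $\langle R\rangle_I$ to be deleted would have a child in this connected set, and would not be fixable. So none is deleted.

Now delete fixable vertices outside $R$ as long as possible, ending at $S$. As in (a), $S$ is connected. If some vertex had no directed path to $R$ in $S$, the last such vertex would be a sink outside $R$. Hence $S\subseteq\langle R\rangle_I$, and equality follows. ∎

For any total order on $V$, let $C_c$ be the c-component of $c$ in $G[\{v\le c\}]$. All vertices of $N(C_c)$ come after $c$. If there are any, put $p(c)=\min N(C_c)$. The c-components of $G[C_c\setminus\{c\}]$ are exactly the sets $C_{c'}$ with $p(c')=c$. So the edges $\{c,p(c)\}$ form a forest in which $C_c$ is the subtree rooted at $c$, and whose trees are the c-components of $G$. This is the *elimination forest* (Liu, 1990). If $c<c'$ and $C_c$ meets or is adjacent to $C_{c'}$, then $C_c\subseteq C_{c'}$. Here adjacency refers to bidirected edges.

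**Lemma C.2.** *(a) A connected $K$ is detachable if and only if $K\subseteq\langle b\rangle_I$ for all $b\in N(K)$ and all $I\in\mathcal I$ with $b\notin I$.*

*(b) In a topological order, a detachable $K$ equals $C_{\max K}$, and $K^+$ precedes $N(K)$. Two detachable sets are nested, or disjoint and non-adjacent. They can be listed in time polynomial in $n$ and $|\mathcal I|$.*

*(c) A detachable set that meets $R(K)$ contains $K^\uparrow$. Hence $R(K)$ lies in one block.*

*Proof.* (a) Each $\langle b\rangle_I$ is identifiable. Conversely, if $T$ is identifiable and contains $b$, the c-component of $b$ in $G[T]$ is reachable from some $V\setminus I$. It contains $\langle b\rangle_I$ by Lemma C.1.

(b) By (a) with $I=\emptyset$, all vertices of $K$ are proper ancestors of each $b\in N(K)$. So $K^+$ precedes $N(K)$, and $K=C_{\max K}$. It suffices to test the $n$ sets $C_c$ using (a).

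(c) Such a set is adjacent to $K$ or meets it, and is not contained in $K$. By (b) it strictly contains $K$. ∎

The next lemma is a kernel form of the factorization of Tian and Pearl (2002). We use standard facts about Borel spaces (Kallenberg, 2017, Chapter 1): probability kernels admit jointly measurable disintegrations and densities, and can be sampled as measurable functions of a uniform variable.

**Lemma C.3 (Locality).** *Consider an SCM evaluated in the order $<$, a set $A$, and a vector $\xi$ of noises. Let $\eta$ be the remaining noise. Suppose that, up to a vertex $c$, the vertices of $A$ read no noise outside $\xi$ and the other vertices read none in $\xi$. Then for $v\le c$ there are kernels $\lambda_v$ and, if $v\in A$, $\kappa_v$, with*
$$\xi\mid (X_{\le v},\eta)\sim\lambda_v(\cdot\mid X_{\le v}),\qquad X_v\mid X_{<v}\sim\kappa_v(\cdot\mid X_{<v}).$$
*They are built only from the law of $\xi$ and the mechanisms of $A_{\le v}=\{u\in A:u\le v\}$. They depend only on the variables in $A_{\le v}$ and the variables these read.*

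*Proof.* Start with the law of $\xi$, and let $\lambda$ be the kernel obtained just before $v$. If $v\notin A$, then $X_v$ is a function of $(X_{<v},\eta)$, so we take $\lambda_v=\lambda$.

If $v\in A$ has mechanism $f_v$, consider the law of $(f_v(x_{<v},\xi),\xi)$ for $\xi\sim\lambda(\cdot\mid x_{<v})$. Disintegrate it as $\kappa_v(dx_v\mid x_{<v})\,\lambda_v(d\xi\mid x_{\le v})$, using only the stated coordinates as parameters. By induction this is the conditional law of $(X_v,\xi)$ given $(X_{<v},\eta)$. ∎

We include the soundness of identification so that continuous variables are covered.

**Lemma C.4.** *Let two SCMs be compatible with a graph $\Gamma$ and have the same strictly positive laws $P^{V\setminus I}=Q^{V\setminus I}$ for $I\in\mathcal I$. Then they agree on every interventional distribution that is identifiable in $\Gamma$.*

*Proof.* Call $T$ *good* if $P^T=Q^T$ and this law is strictly positive. In any order, this holds exactly when, for each $v$ and $\mu$-almost every $x_{<v}$, the two conditional laws of $X_v$ agree and are equivalent to $\mu_v$.

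Let $S$ be good and $r$ fixable in $S$. List first $V\setminus S$, then the non-descendants of $r$ in $\Gamma[S]$, then $r$, then its proper descendants, each group topologically. Then $r$ is last in its c-component of $\Gamma[S]$. Apply Lemma C.3 to each c-component of $\Gamma[S]$ in both models. Randomizing $r$ replaces $\kappa_r$ by $\mu_r$ and leaves all other kernels unchanged. So $S\setminus\{r\}$ is good, and by induction every reachable set is good.

Let $T$ be identifiable, and use a topological order of $\Gamma$. For $v$ in a c-component $T_j$ of $\Gamma[T]$, the kernel $\kappa_v$ is the same whether we randomize outside $T$ or outside $T_j$. Since each $T_j$ is good, so is $T$.

Finally, let the set $D$ of ancestors of $Y$ in $\Gamma[V\setminus J]$ be identifiable. As $D^+\subseteq D\cup J$, the conditional law of $X_Y$ given $X_J=x_J$ under $P^D$ is $P(X_Y\mid do(x_J))$. The same holds for $Q$, and $P^D=Q^D$. ∎

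## Appendix D: Distribution Matching by Block Training

Fix a topological order of $G$.

**Proposition D.1.** *For every SCM $M$ compatible with $G$ there is an SCM $M'$ compatible with $H$ that has the same law $P^T$ for every identifiable $T$.*

*Proof.* We process the detachable sets that are not c-components, larger sets first. Let $\xi_K$ be the vector of original noises read by $K$ in $M$. Processing $K$ will change only the mechanisms of $R(K)$, and afterwards no vertex outside $K$ will read $\xi_K$.

When $K$ is reached, its own mechanisms are still the original ones. Indeed, by Lemma C.2(c), $K$ meets $R(K')$ only if $K\supsetneq K'$. Also, any reader of $\xi_K$ outside $K$ lies in $N(K)$. It lies in $K^\uparrow$ too, because $K^\uparrow$ is a c-component or has been processed. So all such readers lie in $R(K)$ and come after $c=\max K$.

Let $\lambda_c$ be the kernel of Lemma C.3 for $A=K$ and $\xi=\xi_K$. It depends only on $x_{K^+}$. Choose a measurable $\rho$ such that $\rho(x_{K^+},\omega)\sim\lambda_c(\cdot\mid x_{K^+})$ for uniform $\omega$. Introduce one fresh uniform noise $\omega_K$, and let every vertex of $R(K)$ use $\rho(X_{K^+},\omega_K)$ in place of $\xi_K$.

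Let $T$ be identifiable. If $T$ misses $R(K)$, the changed mechanisms are overwritten, and $P^T$ is unchanged. Otherwise $T\supseteq K$, since $K$ is detachable, and Lemma C.3 applies to the model randomized outside $T$. Let $\eta$ be all its noise other than $\xi_K$ and $\omega_K$. Then
$$(X_{\le c},\ \eta,\ \xi_K)\ \overset{d}{=}\ \big(X_{\le c},\ \eta,\ \rho(X_{K^+},\omega_K)\big).$$
The variables after $c$ are the same function of the left triple in the old model as of the right triple in the new one. So $P^T$ is again unchanged.

Let $M'$ be the final model. Suppose two vertices of different blocks originally shared a noise. Some detachable $K$ contains exactly one of them, and $K$ is not a c-component. After $K$ was processed, the other vertex no longer read that noise. The new inputs $X_{K^+}$ and noises $\omega_K$ are those allowed by Definition 4.2. So $M'$ is compatible with $H$. ∎

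**Proposition D.2.** *Let $\bar G$ have the edges of both $G$ and $H$. Every interventional distribution that is identifiable in $G$ is identifiable in $\bar G$.*

*Proof.* Let $T$ be identifiable in $G$. An added edge with an arrowhead at $b\in T$ comes from a detachable $K$ with $b\in N(K)$. By the proof of Lemma C.2(a), $K\subseteq\langle b\rangle_I\subseteq T$ for some $I$. This has two consequences.

- If the edge is $a\to b$, then $a\in K^+\subseteq T^+$. If moreover $a\in T$, then $G[T]$ already has a directed path from $a$ to $b$.
- If the edge is $b\leftrightarrow b'$ with $b'\in T$, then $b$ and $b'$ are already connected in $G[T]$ through $K$.

So $G[T]$ and $\bar G[T]$ have the same ancestor relation and the same c-components, and $T^+$ is the same in both graphs.

By Lemma C.1(a), this applies to every set along a deletion sequence in $G$. The sequence is therefore valid in $\bar G$. Hence sets that are identifiable in $G$ are identifiable in $\bar G$.

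Finally, let the set $D$ of ancestors of $Y$ in $G[V\setminus J]$ be identifiable. Then $D^+\subseteq D\cup J$ in both graphs, so $D$ is also the set of ancestors of $Y$ in $\bar G[V\setminus J]$. ∎

**Proof of Theorems 4.3 and B.1 and Corollary 4.4.** Fix $I\in\mathcal I$ and write $P,Q$ for $P^{V\setminus I},Q^{V\setminus I}$. By Proposition D.1, $P$ is also the corresponding law of $M'$.

For a block $B$ and $v\in B\setminus I$, apply Lemma C.3 with $A=B\setminus I$. This gives a kernel $\kappa_v$ from $M'$ and a kernel $\hat\kappa_v$ from the trained networks. Both depend only on the variables of $W$ before $v$. Therefore:

- $\kappa_v$ is the conditional law of $X_v$ under $P$, given either all earlier variables or only those in $W$;
- $\hat\kappa_v$ is the conditional law of $X_v$ given its predecessors both under $Q$ and in a test sample, whatever the helpers are.

For $v\in I$, take both kernels to be $\mu_v$.

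(i) Let $\alpha,\beta$ be two laws of a pair, with first marginals $\alpha_1,\beta_1$ and conditional kernels $k,\hat k$. Then
$$\mathbb E_{\alpha_1}\mathrm{TV}(k,\hat k)=\mathrm{TV}(\alpha,\alpha_1\otimes\hat k)\le \mathrm{TV}(\alpha,\beta)+\mathrm{TV}(\beta_1,\alpha_1)\le2\,\mathrm{TV}(\alpha,\beta).$$
Applied to the data law and the test law on $W_{\le v}$, this gives $\mathbb E_P\mathrm{TV}(\kappa_v,\hat\kappa_v)\le2\varepsilon_B$. Now replace the kernels of $P$ by those of $Q$ one at a time, starting from the last vertex. We obtain
$$\mathrm{TV}(P,Q)\le\sum_v\mathbb E_P\mathrm{TV}(\kappa_v,\hat\kappa_v)\le2\sum_B|B|\,\varepsilon_B .$$

(ii) Take exact helpers, and give $B$ the mechanisms of $M'$. Every successive conditional law of a test sample is then a conditional law of $P(X_W)$, so the two laws are equal. The same mechanisms work for every $I$. The minimum of $\varepsilon_B$ is thus zero, and (i) gives $P=Q$.

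(iii) The true SCM and the DCM are both compatible with $\bar G$. By (ii) they have the same available laws. Apply Proposition D.2 and Lemma C.4.

For Corollary 4.4, repeat the argument with $M'=M$ and $H=\bar G=G$. ∎

## Appendix E: Proofs of Optimality

**Lemma E.1.** *Take any total order and a partition $\pi$. Suppose that*

$(*)$ *whenever $w\in N(C_c)$ and $c,w$ lie in different parts, every identifiable set containing $w$ contains $C_c$.*

*Then $\pi$ splits no block.*

*Proof.* Suppose $c$ and $p=p(c)$ lie in different parts, and let $w\in N(C_c)$. If $w$ is not in the part of $c$, apply $(*)$ to $c$ and $w$. Otherwise $w>p$, so $w\in N(C_p)$. Then $(*)$ applies to $p$ and $w$, and $C_p\supseteq C_c$. In both cases every identifiable set containing $w$ contains $C_c$. So $C_c$ is detachable.

Two vertices of one block lie in one tree of the elimination forest. The path between them cannot use such an edge $\{c,p(c)\}$, since $C_c$ would contain exactly one of them. So the path stays in one part. ∎

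**Proof of Theorem 4.5.** Here $\mathcal I=\{\emptyset\}$, and we drop the subscript from closures.

*Step 1: some connected reachable set has sinks in two different parts.* Suppose not. We verify $(*)$ for a topological order, which contradicts Lemma E.1.

Let $w\in N(C_c)$ with $c,w$ in different parts, and put $S=\langle C_c\cup\{w\}\rangle$. By Lemma C.1, both $S$ and $C_c$ are connected and reachable. The sinks of $S$ lie in $C_c\cup\{w\}$, and they include $w$, which is the last vertex of $S$.

If some $h\in C_c$ were a sink of $S$, it would lie in the part of $w$. It would also be a sink of $C_c$, as is $c$, so it would lie in the part of $c$. This is impossible, so $w$ is the only sink. Hence $C_c\subseteq S\subseteq\langle w\rangle$, and every identifiable set containing $w$ contains $\langle w\rangle$. This is $(*)$.

*Step 2: an identity for modular models.* Fix a connected reachable $S$ with sinks $u,w$ in different parts. The four sets
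$$S_{00}=S,\qquad S_{10}=S\setminus\{u\},\qquad S_{01}=S\setminus\{w\},\qquad S_{11}=S\setminus\{u,w\}$$
are reachable. So $P(X_{S_{ij}}\mid do(x_{V\setminus S_{ij}}))$ is identifiable.

Let $Q$ be $\pi$-modular, and let $A$ be the part of $u$. Apply Lemma C.3 to $A$ and to $V\setminus A$, in the order of that model. Under $Q^{S_{ij}}$, the conditional kernel of a vertex in $A$ depends only on $i$. That of a vertex outside $A$ depends only on $j$.

Let $\Lambda$ be the law whose kernel at each vertex is the average of its two possible kernels. The density $q_{ij}$ of $Q^{S_{ij}}$ with respect to $\Lambda$ is the product of the kernel densities, so it has the form $a_ib_j$. Therefore
$$q_{00}\,q_{11}=q_{10}\,q_{01}.\tag{1}$$

*Step 3: a model that violates the identity.* Choose a bidirected path from $u$ to $w$ in $G[S]$, and put an independent fair bit on each of its edges. Each path vertex outputs the XOR of the bits on its path edges. All other vertices output private fair bits.

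Let $\mu$ be uniform, and let $O$ be the event that the path variables have odd parity. Then $\mu(O)=1/2$ and $P^{S_{00}}(O)=0$. The other three laws equal $\mu$, because any proper subset of the path variables is uniform.

Suppose $\mathrm{TV}(P^{S_{ij}},Q^{S_{ij}})\le\epsilon$ for all $i,j$. By (1) and the Cauchy–Schwarz inequality,
$$\tfrac12-2\epsilon\le\int_O\min(q_{10},q_{01})\,d\Lambda\le\int_O\sqrt{q_{00}q_{11}}\,d\Lambda\le\sqrt{\epsilon\left(\tfrac12+\epsilon\right)} .$$
For $\epsilon=1/9$, squaring gives $25/324\le22/324$, which is false.

Now flip the output of $u$ independently with probability $1/100$. This makes $P$ strictly positive and moves each of the four laws by at most $1/100$. Since $1/10+1/100<1/9$, some $T=S_{ij}$ has $\mathrm{TV}(P^T,Q^T)>1/10$. This distance is the $\mu$-average over $x_{V\setminus T}$ of the error on $P(X_T\mid do(x_{V\setminus T}))$.

For vector-valued variables, let each bit be the sign of the first coordinate of an otherwise independent standard Gaussian vector, and let $\mu$ be Gaussian. The argument is unchanged. This proves (i).

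*Step 4: generic models.* With finite alphabets, (1) also holds for the probability mass functions. Fix a binary assignment $x\in O$, using two values of each alphabet. Then
$$P^{S_{00}}(x)P^{S_{11}}(x)-P^{S_{10}}(x)P^{S_{01}}(x)$$
is a polynomial in the probability tables. It is nonzero at the unperturbed parity model, so it vanishes only on a null set. This proves (ii). ∎

**Proof of Theorem B.2.** Suppose that every finite semi-Markovian SCM on $G$ with strictly positive tables is matched by a $\pi$-modular model with order $<$. We derive $(*)$ for this order, which contradicts Lemma E.1.

For such a model put $Q[T](x)=Q(x_T\mid do(x_{V\setminus T}))$. This is the probability that $f_v(x_{<v},\text{noise})=x_v$ for all $v\in T$. So $Q[T]$ decreases as $T$ grows, and for every part $A$,
$$Q[T]=Q[T\cap A]\,Q[T\setminus A],\qquad Q[A](x)=\prod_{v\in A}Q(x_v\mid x_{<v})\quad\text{if }Q(x)>0.\tag{2}$$
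The second formula follows by applying the first to the initial segments of the order and telescoping.

For fixed alphabets, the functions $Q[T]$ depend continuously on the laws of the response functions of the parts. These laws range over compact simplices. By taking limits, our supposition extends to tables with zeros: some modular model has $Q[T]=P[T]$ for all identifiable $T$.

**Claim.** *Let $w\in N(C_c)$ lie in the part $A$, let $c\notin A$, and let $z\in C_c\setminus A$. Then every identifiable set $T$ containing $w$ contains $z$.*

Take a bidirected spanning tree of $C_c$ rooted at $c$, and attach $w$ as a leaf by an edge of $G$. Each tree edge $e$ carries an independent noise $U_e=(a_e,\beta_e)$. Here $a_e$ is Bernoulli with parameter $\delta=1/(8n)$, and $\beta_e$ is an independent fair bit. Define an SCM as follows.

- The root outputs flag $1$ if all its edges have $a_e=1$ and equal $U_e$, and flag $0$ otherwise.
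- Any other $v\in C_c$ outputs flag $1$ if its edge toward the root has $a_e=1$ and another edge at $v$ carries a different value. Otherwise it outputs flag $0$.
- The vertex $z$ also outputs $\beta_e$ for one fixed incident edge. The vertex $w$ outputs only the $\beta_e$ of its edge.
- All remaining variables are $0$.

No mechanism reads a parent, so $P[T](x)=P(x_T)$.

Let $x$ be the assignment with root flag $1$ and every other output $0$. It has positive probability. Its flags force all $U_e$ to be equal, so the bit of $w$ equals that of $z$. Since $w$ comes after $C_c$, we get $P(x_w\mid x_{<w})=1$.

A vertex $v\in A\cap C_c$ differs from $z$ and precedes $c$. Thus $P(x_{<v})\ge1/2-n\delta=3/8$, while $P(X_v\ne x_v)\le\delta$. So $P(x_v\mid x_{<v})\ge1-1/(3n)$. The other factors for $A$ in (2) equal $1$. For a matching model $Q$, it follows that $Q[A](x)\ge2/3$.

Suppose $z\notin T$, and put $T'=T_{\le w}$. Summing out the later variables gives $Q[T']=P[T']$. Let $y$ be $x$ with the bit of $w$ flipped. Flipping all $\beta_e$ preserves the flags and changes only the bits of $z$ and $w$. Hence $P(x_{T'})=P(y_{T'})>0$.

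The factor $Q[T'\setminus A]$ does not depend on the value of $w$, because its vertices precede $w$. By (2),
$$Q[T'\cap A](y)=Q[T'\cap A](x)\ge Q[A](x)\ge\tfrac23 .$$
But the first two terms are probabilities of disjoint events, since $f_w$ receives the same inputs and must return different values. This contradiction proves the claim.

We now prove $(*)$ by induction on $w$. Let $w\in N(C_c)$ with $c,w$ in different parts, and let $T\ni w$ be identifiable. Let $Z$ be the set of vertices of $C_c$ joined to $c$ by a path of the elimination forest that stays in the part of $c$. The claim gives $Z\subseteq T$.

Every other vertex of $C_c$ lies in some $C_{c'}$ with $p(c')\in Z$ and with $c'$ in a different part from $p(c')$. Since $p(c')\in N(C_{c'})\cap T$ and $p(c')<w$, the induction hypothesis gives $C_{c'}\subseteq T$. Therefore $C_c\subseteq T$. ∎
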